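# UNIVERSAL EVALUATION FUNCTIONS FOR MULTIOBJECTIVE PROGRAMS AND THEIR SAMPLE AVERAGE APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many evaluation functions (continuous, strictly increasing scalarizations), fixed before the problem and the sample are known, are needed to recover a Pareto front from local minimizers. For $l\ge2$ objectives, we prove that there are $l$ Lipschitz evaluation functions with the following property: in every problem with continuous objectives and a compact feasible set, every neighborhood of every Pareto value contains a stable set of local minimizers of one of them. No $l-1$ evaluation functions have this property. Each of our functions alone has it for semialgebraic problems, and one explicit function has it for almost every translation of the objective values of any given problem. These results are applied to sample average approximations of programs with a variational inequality constraint, under the assumption that the sampled feasible sets converge.

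*Mathematics Subject Classification.* Primary: 90C29; Secondary: 90C15, 26A16.

*Key words and phrases.* Multiobjective programming, evaluation function, local minimizer, parametric variational inequality, sample average approximation.

## 1. Introduction

Consider the stochastic multiobjective program

$$
\min\ f(x,y):=\mathbb E[\phi(x,y,\xi)]\quad\text{s.t.}\quad 0\in\mathbb E[F(x,y,\xi)]+\mathcal N_\Gamma(y),\quad (x,y)\in C. \tag{P}
$$

Here $\phi$ has $l\ge2$ components, and $\mathcal N_\Gamma$ is the normal cone to a convex set $\Gamma$ given by inequalities and equations on $\mathbb E[g(y,\xi)]$. Replacing each expectation by its average over an iid sample of size $N$ gives the sample average approximation (SAA-P), whose objective is denoted by $f_N$.

Pang, Meng and Wang [11] study both problems by composing the objectives with a strictly increasing *evaluation function* $\psi:\mathbb R^l\to\mathbb R$. Their Lemma 2.1 asserts that the minimizers of $\psi\circ f$ are exactly the Pareto solutions. Every minimizer is indeed a Pareto solution, but the converse fails for a fixed $\psi$. For instance, their Example 1 leads to the objectives $\frac12x^2-x+1$ and $\frac12x^2-\frac32x+\frac{13}8$, with Pareto set $[1,\frac32]$. The function $\psi(z)=\frac12z_1+2z_2$ used there yields only $x=\frac75$.

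The assertion nevertheless suggests a question. The stationarity analysis in [11] needs only local minimizers, and it passes to limits.

*Can finitely many evaluation functions be chosen once, independently of the problem and the sample, so that their local minimizers are dense in every Pareto front? If so, how many are needed?*

The established scalarization methods recover the front through an infinite family of functions, indexed by weights or reference points [12], [17]. Alternatively, one can use a separating functional built from the image of the particular problem [6]. More recently, [7] studies the approximation quality of the optimal solutions of general sets of scalarizing functions, and [10] studies scalarization by utility functions. For stochastic problems, [5] combines scalarization with SAA, and [2] studies the convergence of sampled Pareto sets. We know of no earlier result in which a finite family, independent of the problem, recovers all fronts.

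We count local minimizers that are stable in the sense of Robinson [13]; see Definitions 2.1 and 2.2. For problems with continuous objectives and compact feasible sets, the answer is **exactly $l$**. No convexity, smoothness or constraint qualification is needed. The $l$ functions can be taken Lipschitz and uniformly close to the coordinate functions (Theorem 3.3), whereas $l-1$ functions never suffice (Theorem 3.4).

One function suffices for all semialgebraic problems. In particular, for strictly convex semialgebraic problems, the equivalence claimed in [11] becomes true for one fixed $\psi$ if the set of minimizers is replaced by the closure of the set of local minimizers (Corollary 3.5). One function also suffices for almost every translate of an arbitrary problem (Theorem 3.6). Thus additive sampling noise can take the place of the other $l-1$ functions. These are structural results: the functions are necessarily irregular (Example 2), and we do not propose them as a numerical method.

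The construction uses sets that split every interval in measure [14], a classical source of irregular Lipschitz functions. Our use of Baire category is in the spirit of Borwein and Wang [3] and of Kahane's proof [9] of Kolmogorov's superposition theorem. The new ingredient is an arbitrarily small transfer between two objectives, after which one of the two can be discarded locally.

Section 2 collects the definitions and elementary facts. Section 3 treats two objectives, then any number of objectives, and then the SAA problem. Section 4 gives examples that show the limits of the results.

## 2. Preliminaries

We use the maximum norm and write $\mathbf 1=(1,\dots,1)$. The $j$th unit vector is $e_j$, and $|D|$ is the Lebesgue measure of $D$. The relations $\le$ and $<$ between vectors hold in every component. For a map $H$ and a nonempty index set $S$, $H_S$ consists of the components indexed by $S$. The deviation of $A$ from $B$ is $\mathbb D(A,B)=\sup_{a\in A}d(a,B)$, and $\mathbb H$ is the Hausdorff distance.

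Let $\mathcal K$ be the space of nonempty compact subsets of $\mathbb R^l$ with the metric $\mathbb H$. It is separable and locally compact. We represent a problem by its set of objective values $Y\in\mathcal K$, and put

$$
Y^+=Y+\mathbb R^l_+,\qquad P(Y)=\{z\in Y:\ z'\in Y,\ z'\le z\ \Rightarrow\ z'=z\}.
$$

The set $P(Y)$ is the Pareto front. An *evaluation function* is a continuous $\psi:\mathbb R^l\to\mathbb R$ such that $\psi(z)<\psi(z')$ whenever $z\le z'$ and $z\ne z'$.

**Definition 2.1.** Let $Y\in\mathcal K$ and let $H:\mathbb R^l\to\mathbb R^k$ be continuous. A bounded open set $V\subset\mathbb R^l$ is a *trap for $H$ on $Y$* if there is $z^0\in Y^+\cap V$ such that no $z\in Y^+\cap\partial V$ satisfies $H(z)\le H(z^0)$.

For $k=1$, this says that the minimizers of $H$ on $Y^+\cap\overline V$ exist and all lie in $V$. They then form a complete local minimizing set in the sense of [13].

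**Proposition 1.** *The following assertions hold.*

(i) *A trap for $H_S$ is a trap for $H$. Every trap contains a semialgebraic trap.*

(ii) *If $V$ is a trap for $H$ on $Y$, there is $\delta>0$ such that $V$ is a trap for $H'$ on $Y'$ whenever $\sup_{\overline V}\|H'-H\|<\delta$ and $\mathbb H(Y',Y)<\delta$.*

(iii) *A bounded open set is a trap for the identity on $Y$ if and only if it meets $P(Y)$.*

(iv) *Let $V$ be a trap for an evaluation function $\psi$ on $Y$. Every minimizer of $\psi$ on $Y^+\cap\overline V$ belongs to $V\cap P(Y)$ and is a local minimizer of $\psi$ on $Y$.*

*Proof.* (i) The first claim is immediate. The compact set $\{z\in Y^+\cap\overline V:H(z)\le H(z^0)\}$ lies in $V$. Any finite union of open balls that covers it and lies in $V$ is a trap.

(ii) Otherwise there are counterexamples $H_k\to H$ and $Y_k\to Y$. Choose $z_k^0\in Y_k^+$ tending to $z^0$. For large $k$ we have $z_k^0\in V$, so some $z_k\in Y_k^+\cap\partial V$ satisfies $H_k(z_k)\le H_k(z_k^0)$. A cluster point of $(z_k)$ contradicts the choice of $z^0$.

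(iii) Any point of $V\cap P(Y)$ can serve as $z^0$. Conversely, given $z^0$, minimizing the coordinate sum over $\{z\in Y:z\le z^0\}$ gives $z\in P(Y)$ with $z\le z^0$. The segment $[z,z^0]$ lies in $Y^+$ and below $z^0$, so it misses $\partial V$. Hence $z\in V$.

(iv) A minimizer $z^*$ lies in $V$. If $z\in Y$, $z\le z^*$ and $z\ne z^*$, then points of $[z,z^*)$ near $z^*$ lie in $Y^+\cap V$ and have smaller values of $\psi$, which is impossible. Since some $z\in Y$ satisfies $z\le z^*$, we get $z^*\in P(Y)$. Finally, $z^*$ minimizes $\psi$ on $Y\cap V$. ∎

**Definition 2.2.** A family of evaluation functions *resolves* $Y$ if every neighborhood of every point of $P(Y)$ contains a trap on $Y$ for some member of the family.

By Proposition 1(iv), the Pareto values that locally minimize a member of such a family are dense in $P(Y)$.

**Proposition 2.** *For a bounded open set $U$, let $\mathcal K_U=\{Y\in\mathcal K:U\cap P(Y)\neq\emptyset\}$. Both $\mathcal K_U$ and the set of its semialgebraic members are countable unions of compact subsets of $\mathcal K$.*

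*Proof.* By Proposition 1(ii) and (iii), $\mathcal K_U$ is open in $\mathcal K$, hence $\sigma$-compact. It remains to show that the semialgebraic members of $\mathcal K$ form a $\sigma$-compact set.

Taking the coefficients of the defining polynomials as parameters, we can write every semialgebraic subset of $\mathbb R^l$ as a fiber $A_b$ of one of countably many semialgebraic sets $A\subset\mathbb R^r\times\mathbb R^l$. By Hardt's theorem [1, Theorem 9.3.2], $\mathbb R^r$ has a finite partition into semialgebraic sets $B$ such that $A\cap(B\times\mathbb R^l)$ is homeomorphic, over $B$, to the product of $B$ and one fiber. If that fiber is nonempty and compact, then $b\mapsto A_b$ is a continuous map from $B$ to $\mathcal K$. Every semialgebraic set $B$ is $\sigma$-compact, and the claim follows. ∎

A measurable set $D\subset\mathbb R$ of finite measure is *splitting* if both $D$ and its complement have positive measure in every nonempty open interval. Such sets exist with arbitrarily small measure; compare [14]. To obtain one, enumerate the rational intervals and choose in each two disjoint nowhere dense compact sets of small positive measure, disjoint from all earlier choices. Let $D$ be the union of the first set of each pair.

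For any measurable $D$ of finite measure, define

$$
w(u)=|D\cap(-\infty,u]|,\qquad \chi_1(a,b)=a-w(a-b),\qquad \chi_2(a,b)=b+w(a-b). \tag{1}
$$

The functions $w(u)$ and $u-w(u)$ are nondecreasing, so $\chi_1$ and $\chi_2$ are nondecreasing in both arguments. If $D$ is splitting, they are evaluation functions on $\mathbb R^2$.

For $i\ne j$, the *pleat* $\Pi^D_{ij}:\mathbb R^l\to\mathbb R^l$ replaces $(z_i,z_j)$ by $(\chi_1(z_i,z_j),\chi_2(z_i,z_j))$ and keeps the other coordinates. We call it splitting if $D$ is splitting. Let $\mathcal G$ be the closure of the set of finite compositions of pleats in the metric
$$\|G-G'\|=\sup_z\|G(z)-G'(z)\|.$$
This is a complete metric space containing the identity.

**Proposition 3.** *Every $G\in\mathcal G$ preserves the order, is $1$-Lipschitz, and satisfies*

$$
G(z+t\mathbf 1)=G(z)+t\mathbf 1,\qquad \sum_iG_i(z)=\sum_iz_i. \tag{2}
$$

*The space $\mathcal G$ is closed under composition, and $\|\Pi_{ij}^D\circ G-G\|\le|D|$. The semialgebraic members of $\mathcal G$ are dense, and so are the finite compositions of splitting pleats.*

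*Proof.* Order preservation and (2) hold for pleats and pass to compositions and limits. As in [4], applying $G$ to $z\le z'+\|z-z'\|\mathbf 1$ gives the Lipschitz bound. We also have
$$
\|G\circ H-G'\circ H'\|\le\|G-G'\|+\|H-H'\|,\qquad \|\Pi^D_{ij}-\Pi^{D'}_{ij}\|\le|D\triangle D'|,
$$
which give the claims about composition. Every $D$ can be approximated in measure by finite unions of bounded intervals, whose pleats are semialgebraic. The symmetric difference of such a union and a small splitting set is splitting. This proves both density statements. ∎

## 3. Universal evaluation functions

We first produce traps in the plane. We then use them to discard objectives one at a time, which leads to the main theorems. The last subsection returns to (SAA-P).

### 3.1. The bi-objective case

**Lemma 3.1.** *Let $D$ be splitting, and let the compact set $Z\subset\mathbb R^2$ meet the open quadrant $Q=\{z:z<c\}$. Say that a function succeeds if it has a trap on $Z$ whose closure lies in $Q$.*

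(i) *At least one of $\chi_1,\chi_2$ succeeds.*

(ii) *If $Z$ is semialgebraic, both succeed.*

(iii) *For almost every $t\in\mathbb R$, the function $(a,b)\mapsto\chi_1(a,b+t)$ succeeds.*

*Proof.* Put
$$
p(u)=\min_{(a,b)\in Z}\max\{a,b+u\},\qquad q(u)=p(u)-u.
$$
Both functions are Lipschitz, $p$ is nondecreasing, and $q$ is nonincreasing. The map
$$T(u,s)=(p(u)+s,\ q(u)+s)$$
is a homeomorphism of the plane that takes $\{s\ge0\}$ onto $Z^+$.

Since $Z$ meets $Q$ and $p(+\infty)=q(-\infty)=+\infty$, the set $I=\{u:T(u,0)\in Q\}$ is a nonempty bounded interval $(\alpha,\beta)$. At its endpoints, $q(\alpha)=c_2$ and $p(\beta)=c_1$.

We have $\chi_k(T(u,s))=\rho_k(u)+s$, where $\rho_1=p-w$ and $\rho_2=q+w$. We claim that

$$
\chi_k\text{ succeeds if }\ \rho_k'(u_1)<0<\rho_k'(u_2)\ \text{ for some }u_1<u_2\text{ in }I. \tag{3}
$$

Indeed, a minimizer $u^*$ of $\rho_k$ on $[u_1,u_2]$ then has a smaller value than both endpoints. For small $\eta>0$, the set $W=T((u_1,u_2)\times(-\eta,\eta))$ has its closure in $Q$. A point $T(u,s)$ of $Z^+\cap\partial W$ has $s\ge0$, and either $s=\eta$ or $u\in\{u_1,u_2\}$. Thus $\chi_k>\rho_k(u^*)$ on $Z^+\cap\partial W$, which proves (3).

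Let $I_0\subset I$ be the set of full measure where $p$ and $w$ are differentiable and $w'=1_D$. Since $p'-q'=1$,

$$
(\rho_1',\rho_2')=(q',p')\ \text{ on }I_0\cap D,\qquad (\rho_1',\rho_2')=(p',q')\ \text{ on }I_0\setminus D.
$$

The sets $B_-=\{u\in I_0:q'(u)<0\}$ and $B_+=\{u\in I_0:p'(u)>0\}$ cover $I_0$. For every $u\in I$ we have $q(u)<q(\alpha)$ and $p(u)<p(\beta)$, so

$$
|B_-\cap(\alpha,u)|>0,\qquad |B_+\cap(u,\beta)|>0. \tag{4}
$$

By (3), $\chi_1$ succeeds if a point of $B_-\cap D$ lies to the left of a point of $B_+\setminus D$. Likewise, $\chi_2$ succeeds if a point of $B_-\setminus D$ lies to the left of a point of $B_+\cap D$.

(i) By (4), one of $B_-\cap D$ and $B_-\setminus D$ accumulates at $\alpha$. Suppose that the first does and that $\chi_1$ does not succeed. Then $B_+\subset D$, and hence $I_0\setminus D\subset B_-$. Choose any point of $I_0\setminus D$. By (4), a point of $B_+=B_+\cap D$ lies to its right, so $\chi_2$ succeeds. In the other case, interchange $D$ with its complement and $\chi_1$ with $\chi_2$.

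(ii) Now $p$ and $q$ are semialgebraic. Fix $u\in I$. Each of the two sets in (4) contains an interval up to a null set, so it meets both $D$ and its complement. Both functions therefore succeed.

(iii) The function in question is $\chi_1$ for the splitting set $D+t$. Fix $u\in I$, and let $B$ be either set in (4). Up to a null set, $B$ does not depend on the splitting set. It suffices to show that $B\cap(D+t)$ and $B\setminus(D+t)$ have positive measure for almost every $t$.

We use Steinhaus's convolution argument. If $|B\cap(D+t)|=0$ for all $t$ in a bounded set $A$ of positive measure, then
$$
0=\int_A|B\cap(D+t)|\,dt=\int_D(1_B*1_{-A})(s)\,ds.
$$
The convolution is continuous, nonnegative and not identically zero, so it is positive on an interval. This contradicts the splitting property. The same argument applies to the complement of $D$. ∎

### 3.2. Elimination of one objective

**Lemma 3.2.** *Let $G:\mathbb R^l\to\mathbb R^l$ be continuous, and let $V$ be a trap for $G_S$ on $Y$. Let $i,j\in S$ be distinct, and let $\Pi=\Pi_{ij}^D$ be a splitting pleat.*

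(i) *$V$ contains a trap on $Y$ for at least one of $(\Pi\circ G)_{S\setminus\{j\}}$ and $(\Pi\circ G)_{S\setminus\{i\}}$.*

(ii) *If $G$ and $Y$ are semialgebraic, $V$ contains a trap for each of them.*

(iii) *For almost every $t$, $V$ contains a trap on $Y$ for $(\Pi\circ(G+te_j))_{S\setminus\{j\}}$.*

*Proof.* By Proposition 1(i), we may assume that $V$ is semialgebraic. Let $z^0$ be as in Definition 2.1. By compactness, there is $\eta>0$ such that no $z\in Y^+\cap\partial V$ satisfies $G_S(z)\le G_S(z^0)+\eta\mathbf 1$. Put $R=S\setminus\{i,j\}$, $H=(G_i,G_j)$, and

$$
K=\{z\in Y^+\cap\overline V:G_R(z)\le G_R(z^0)\},\qquad Z=H(K),\qquad c=H(z^0)+\eta\mathbf 1.
$$

Conditions on $G_R$ are omitted when $R$ is empty. By the choice of $\eta$,

$$
z\in K,\ \ H(z)\le c\quad\Longrightarrow\quad z\in V. \tag{5}
$$

The set $Z$ is compact and contains $H(z^0)<c$. In case (ii) it is semialgebraic.

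Let $\chi$ be any of the functions that succeed by Lemma 3.1, and let $W$ be its trap. All three assertions follow once we show that $V'=V\cap H^{-1}(W)$ is a trap for $(G_R,\chi\circ H)$ on $Y$.

Let $\zeta$ minimize $\chi$ on $Z^+\cap\overline W$. By Proposition 1(iv), $\zeta\in W\cap Z$, so $\zeta=H(z^1)$ for some $z^1\in K$. By (5), $z^1\in V'$.

Suppose that $z\in Y^+\cap\partial V'$ and $G_R(z)\le G_R(z^1)$. Then $z\in K$ and $H(z)\in\overline W$, so $z\in V$ by (5). Since $z\notin V'$, we get $H(z)\in Z\cap\partial W$. Hence $\chi(H(z))>\chi(H(z^1))$, as required. ∎

### 3.3. The number of evaluation functions

Lemma 3.2(i) does not let us choose which objective is discarded. We therefore apply pleats to all pairs of indices in turn, each so small that it preserves the traps already obtained.

**Theorem 3.3.** *For every $\varepsilon>0$ there is $\Psi=(\psi_1,\dots,\psi_l)\in\mathcal G$ whose components are $1$-Lipschitz evaluation functions, with $|\psi_i(z)-z_i|<\varepsilon$ for all $z$, such that*

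(i) *the family $\{\psi_1,\dots,\psi_l\}$ resolves every $Y\in\mathcal K$;*

(ii) *each $\psi_i$ alone resolves every semialgebraic $Y\in\mathcal K$.*

*Proof.* Fix a bounded open set $U$ and a compact set $\mathcal Y\subset\mathcal K_U$. For a collection $\mathcal S$ of nonempty subsets of $\{1,\dots,l\}$, let $\mathcal O(\mathcal S)$ be the set of $G\in\mathcal G$ with the following property: for every $Y\in\mathcal Y$ there is $S\in\mathcal S$ such that $U$ contains a trap for $G_S$ on $Y$.

*Step 1. The set $\mathcal O(\mathcal S)$ is open.* Let $G\in\mathcal O(\mathcal S)$. Proposition 1(ii) and a finite cover of $\mathcal Y$ give $\delta>0$ such that

$$
\begin{gathered}\text{for every }Y\in\mathcal Y\text{ there are }S\in\mathcal S\text{ and }V\subset U\text{ such that}\\ V\text{ is a trap for }G'_S\text{ on }Y\text{ whenever }\|G'-G\|<\delta.\end{gathered} \tag{6}
$$

*Step 2. If $\mathcal S$ contains $\{1,\dots,l\}$, then $\mathcal O(\mathcal S)$ is dense.* For $Y\in\mathcal Y$, the set $U$ is a trap for the identity. If $U$ contains a trap for $G$, then it contains one for $\Pi\circ G$ for every splitting pleat $\Pi$, by Lemma 3.2(i) and Proposition 1(i). Thus $\mathcal O(\mathcal S)$ contains all finite compositions of splitting pleats, which are dense.

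*Step 3. The set $\mathcal O(\{\{1\},\dots,\{l\}\})$ is dense.* List the unordered pairs of distinct indices. Let $\mathcal S_k$ consist of the nonempty index sets that contain none of the first $k$ pairs. The last of these collections consists of the singletons, and $\mathcal O(\mathcal S_0)$ is dense by Step 2. It suffices to approximate any $G\in\mathcal O(\mathcal S_{k-1})$ by members of $\mathcal O(\mathcal S_k)$.

Let $\{i,j\}$ be the $k$th pair, and take $\delta$ from (6). Put $G'=\Pi_{ij}^D\circ G$, where $D$ is splitting and $|D|<\delta$ is as small as we please. Given $Y\in\mathcal Y$, take $S$ and $V$ from (6).

If $\{i,j\}\not\subset S$, then $S\in\mathcal S_k$ and $V$ is a trap for $G'_S$. Otherwise, Lemma 3.2(i) gives a trap in $V$ for $G'_{S\setminus\{i\}}$ or $G'_{S\setminus\{j\}}$, and both index sets belong to $\mathcal S_k$. Hence $G'\in\mathcal O(\mathcal S_k)$.

*Step 4. If all members of $\mathcal Y$ are semialgebraic, then $\mathcal O(\{\{i\}\})$ is dense for each $i$.* Suppose that $\mathcal O(\{S\})$ is dense and that $i,j\in S$ are distinct. This set is open, so its semialgebraic members $G$ are dense in $\mathcal G$ by Proposition 3. For each such $G$ and every splitting $D$, Lemma 3.2(ii) gives
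$$\Pi_{ij}^D\circ G\in\mathcal O(\{S\setminus\{j\}\}).$$
Since $|D|$ can be arbitrarily small, the set on the right is dense. Starting from Step 2, we remove all indices other than $i$ in this way.

*Step 5. Strict monotonicity.* For a positive integer $k$, let $\mathcal M_k$ be the set of $G\in\mathcal G$ such that $G(z)<G(z')$ whenever
$$z\le z',\qquad \|z\|,\|z'\|\le k,\qquad \|z-z'\|\ge1/k.$$
It is open by compactness.

To see that it is dense, take any $G\in\mathcal G$. For $z\le z'$ with $z\neq z'$, we have $G(z)\le G(z')$, and by (2) the inequality is strict in some component. A splitting pleat $\Pi_{ij}^D$ preserves all strict component inequalities, and it makes both the $i$th and the $j$th strict if one of them is. Following $G$ by one small splitting pleat for each pair therefore gives a member of $\mathcal M_k$.

*Step 6. Conclusion.* Let $U$ run through a countable base of balls. By Proposition 2, write $\mathcal K_U$ as a countable union of compact sets $\mathcal Y$, and do the same for its semialgebraic part. The preceding steps give countably many dense open subsets of $\mathcal G$. By Baire's theorem, their intersection contains some $\Psi$ within $\varepsilon$ of the identity. Its components are evaluation functions by Step 5. Assertions (i) and (ii) follow from Steps 3 and 4, respectively. ∎

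The number $l$ cannot be reduced, even if the Lipschitz condition is dropped.

**Theorem 3.4.** *For any evaluation functions $\psi_1,\dots,\psi_k$ on $\mathbb R^l$ with $1\le k<l$, there is $Y\in\mathcal K$ that they do not resolve. It is the set of objective values of an instance of (P) with smooth data.*

*Proof.* By Hurewicz's theorem [8, Theorem VI 7], a continuous map from a compact metric space of dimension $l$ to $\mathbb R^k$ has a fiber of dimension at least $l-k$. Apply this to $(\psi_1,\dots,\psi_k)$ on $[0,1]^l$. A compact metric space of positive dimension is not totally disconnected. Hence there is a compact connected set $Y\subset[0,1]^l$, with more than one point, on which every $\psi_i$ is constant. Strict monotonicity gives $P(Y)=Y$.

Let $V$ be a trap for some $\psi_i$ on $Y$. It meets $Y$ by Proposition 1(iv). Its boundary misses $Y$, because every point of $Y$ minimizes $\psi_i$ on $Y^+$. By connectedness, $Y\subset V$. Thus no set of diameter less than that of $Y$ contains a trap.

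Finally, let $\sigma:\mathbb R^l\to\mathbb R$ be a smooth function with zero set $Y$. The data $\phi=x$, $F=y-\sigma(x)$, $\Gamma=\mathbb R$ and $C=[0,1]^l\times\{0\}$ give the required instance. ∎

We next state the consequence in the decision space. A feasible point $\bar v$ is a *strict local Pareto solution* if no other feasible $v$ near $\bar v$ satisfies $f(v)\le f(\bar v)$. It is a *weakly Pareto solution* if no feasible $v$ satisfies $f(v)<f(\bar v)$.

**Corollary 3.5.** *Let $\Lambda$ be a closed subset of a Euclidean space, and let $f:\Lambda\to\mathbb R^l$ be continuous. With $\Psi$ from Theorem 3.3, let $L$ be the set of points that locally minimize some $\psi_i\circ f$ on $\Lambda$.*

(i) *Every point of $L$ is a local Pareto solution, and every strict local Pareto solution belongs to $\overline L$.*

(ii) *If $\Lambda$ is convex and all components of $f$ are strictly convex, then $\overline L$ is exactly the set of Pareto solutions.*

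*If $\Lambda$ and $f$ are semialgebraic, both assertions hold with $L$ defined by any single $\psi_i$.*

*Proof.* The first claim of (i) follows from strict monotonicity. Let $\bar v$ be a strict local Pareto solution. Choose a closed ball $B$ centered at $\bar v$ such that no other $v\in\Lambda\cap B$ satisfies $f(v)\le f(\bar v)$. Then $f(\bar v)$ belongs to the Pareto front of $Y=f(\Lambda\cap B)$.

By Theorem 3.3 and Proposition 1(iv), there are $v_k\in\Lambda\cap B$ such that $f(v_k)\to f(\bar v)$ and each $f(v_k)$ locally minimizes some $\psi_i$ on $Y$. Compactness and the choice of $B$ give $v_k\to\bar v$. For large $k$, the point $v_k$ is interior to $B$ and hence belongs to $L$. In the semialgebraic case $Y$ is semialgebraic, so $i$ can be prescribed.

Under the assumptions of (ii), local Pareto solutions are global. Moreover, every weakly Pareto solution $\bar v$ is strict: if $v\ne\bar v$ and $f(v)\le f(\bar v)$, the midpoint improves all objectives. The Pareto set thus equals the weakly Pareto set, which is closed. Now (ii) follows from (i). ∎

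The obstruction in Theorem 3.4 disappears under almost every translation. Fix any splitting set in (1), and define

$$
\psi^\circ(z)=\chi_1\bigl(\cdots\chi_1(\chi_1(z_1,z_2),z_3)\cdots,z_l\bigr). \tag{7}
$$

This is a $1$-Lipschitz evaluation function.

**Theorem 3.6.** *For every $Y\in\mathcal K$, the function $\psi^\circ$ alone resolves $Y+\tau$ for Lebesgue almost every $\tau\in\mathbb R^l$.*

*Proof.* Let $U$ be a ball from a countable base that meets $P(Y)$. Let $A_U$ be the set of $\tau$ for which $U$ contains a trap for $\psi^\circ(\cdot+\tau)$ on $Y$. It is open by Proposition 1(ii). Define
$$
G^1=\mathrm{id}+\tau_1e_1,\qquad G^j=\Pi^D_{1j}\circ(G^{j-1}+\tau_je_j),\quad j=2,\dots,l.
$$
Then $G^j$ depends only on $\tau_1,\dots,\tau_j$, and $G^l_1=\psi^\circ(\cdot+\tau)$.

For every $\tau_1$, the ball $U$ is a trap for $G^1$. If $U$ contains a trap for $G^{j-1}_{\{1,j,\dots,l\}}$, then by Lemma 3.2(iii) it contains one for $G^j_{\{1,j+1,\dots,l\}}$ for almost every $\tau_j$. By Fubini's theorem, $A_U$ has full measure. For $\tau$ in the intersection of these countably many sets, translating the traps by $\tau$ proves the assertion. ∎

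### 3.4. Convergence of optimal solutions of the SAA problem

Let $\Xi$ and $\Xi_N$ be the feasible sets of (P) and (SAA-P). Let $E_P$ and $E_W$ be the Pareto and weakly Pareto solution sets of (P). Put $Y=f(\Xi)$ and $Y_N=f_N(\Xi_N)$.

**Assumption 3.1.**

(A1) The set $C$ is compact. The functions $\phi,F,g$ are measurable in $\xi$ and continuous in the other variables, and $\sup_C\|\phi(\cdot,\xi)\|$ is integrable.

(A2) The set $\Xi$ is nonempty and compact. With probability one, $\Xi_N$ is nonempty for large $N$ and $\mathbb H(\Xi_N,\Xi)\to0$.

For example, under (A1), condition (A2) holds if $\Gamma$ is a nonempty compact convex set that is not sampled, $C=X\times\Gamma$ is nonempty, $\sup_C\|F(\cdot,\xi)\|$ is integrable, and $\mathbb E[F(x,\cdot,\xi)]$ is strictly monotone for all $x\in X$. In that case each sampled variational inequality is solvable, and limits of its solutions solve the true one, whose solution is unique.

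For a family $\mathcal F$ of evaluation functions, let $L_N$ be the set of Pareto solutions of (SAA-P) that locally minimize $\psi\circ f_N$ on $\Xi_N$ for some $\psi\in\mathcal F$. The stability argument below is standard; compare [15]. The new point is that a fixed finite family reaches the whole front.

**Theorem 3.7.** *Let Assumption 3.1 hold, let $\psi_1,\dots,\psi_l$ be as in Theorem 3.3, and suppose that one of the following conditions is satisfied.*

(a) *$\mathcal F=\{\psi_1,\dots,\psi_l\}$.*

(b) *$\mathcal F=\{\psi_i\}$ for one index $i$, and either $Y$ is semialgebraic or almost surely all $Y_N$ are semialgebraic.*

(c) *$\mathcal F=\{\psi^\circ\}$, $\xi=(\xi',\xi'')$ and $\phi(x,y,\xi)=\phi^0(x,y,\xi')+\xi''$. The functions $F,g$ do not depend on $\xi''$, and $\xi''$ has a conditional density on $\mathbb R^l$ given $\xi'$.*

*Then, with probability one,*

$$
\mathbb D\bigl(f(E_P),f_N(L_N)\bigr)\to0,\qquad \mathbb D(L_N,E_W)\to0. \tag{8}
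$$

*If, in addition, $E_P=E_W$ and $f$ is injective on this set, then $\mathbb H(L_N,E_W)\to0$ with probability one.*

*Proof.* By (A1) and the uniform law of large numbers [16, Theorem 7.48], $f$ is continuous and $f_N\to f$ uniformly on $C$ almost surely. Together with (A2), this gives $\mathbb H(Y_N,Y)\to0$.

In cases (a) and (b), Theorem 3.3 shows that $\mathcal F$ resolves either $Y$ or every nonempty $Y_N$. In case (c), condition on the sampled values of $\xi'$. Then $Y_N$ is a fixed compact set translated by a random vector with a density. The sets resolved by $\psi^\circ$ form a Borel subset of $\mathcal K$, by Proposition 1(ii) and (iii). Hence Theorem 3.6 shows that, almost surely, $\psi^\circ$ resolves every nonempty $Y_N$.

Given $\varepsilon>0$, cover $P(Y)=f(E_P)$ by finitely many open balls of radius $\varepsilon$ centered in $P(Y)$. If $\mathcal F$ resolves $Y$, each ball contains a trap on $Y$, which remains a trap on $Y_N$ for large $N$. If $\mathcal F$ resolves the sets $Y_N$, each ball meets $P(Y_N)$ for large $N$ by Proposition 1(ii) and (iii), and so again contains a trap on $Y_N$. In both cases, Proposition 1(iv) shows that each ball meets $f_N(L_N)$. This proves the first limit in (8).

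Let $v_N\in L_N$ converge to $v$ along a subsequence. Then $v\in\Xi$. If $f(v')<f(v)$ for some $v'\in\Xi$, choose $v_N'\in\Xi_N$ tending to $v'$. Eventually $f_N(v_N')<f_N(v_N)$ along the subsequence, which contradicts the Pareto optimality of $v_N$. Thus $v\in E_W$, and compactness gives the second limit.

Under the additional assumption, let $v\in E_W$. By (8), there are $v_N\in L_N$ with $f_N(v_N)\to f(v)$. Every cluster point of $(v_N)$ lies in $E_W$ and has value $f(v)$, so it equals $v$. Hence $d(v,L_N)\to0$. These distance functions are $1$-Lipschitz, so the convergence is uniform on the compact set $E_W$. ∎

## 4. Examples

**Example 1.** For a single evaluation function $\psi$, the failure in Theorem 3.4 does not depend on the stability requirement. We construct an injective $1$-Lipschitz map $f:[0,1]\to\mathbb R^l$ such that every $x$ is a Pareto solution, while $\psi\circ f$ is strictly increasing.

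Set the last $l-2$ objectives equal to zero, and regard $\psi$ as a function on the plane. We define $f$ at dyadic points so that $f_1(x)-f_2(x)=x$. Put $f(0)=(0,0)$ and $f(1)=(1-\eta,-\eta)$. Since $\psi(1,0)>\psi(0,0)$, we can choose $\eta\in(0,1)$ with $\psi(f(0))<\psi(f(1))$.

Suppose that the values $a,b$ at two consecutive dyadic points satisfy

$$
a_1<b_1,\qquad a_2>b_2,\qquad \psi(a)<\psi(b). \tag{9}
$$

The line through $(a+b)/2$ with direction $(1,1)$ meets the rectangle $[a_1,b_1]\times[b_2,a_2]$ in a segment $[m^-,m^+]$. Its lower end lies below $a$ or $b$, its upper end lies above $a$ or $b$, and neither end equals $a$ or $b$. Therefore
$$
\psi(m^-)<\psi(b),\qquad \psi(a)<\psi(m^+),\qquad \psi(m^-)<\psi(m^+).
$$
By continuity, some interior point $m$ of the segment satisfies $\psi(a)<\psi(m)<\psi(b)$. Assign $m$ to the dyadic midpoint. Since $m$ is interior to the rectangle, both new pairs satisfy (9).

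On the dyadic points, $f_1$ and $-f_2$ are strictly increasing and sum to $x$. Hence $f$ is $1$-Lipschitz and extends continuously to $[0,1]$. The functions $f_1$, $-f_2$ and $\psi\circ f$ remain strictly increasing. Thus every $x$ is a Pareto solution, and $0$ is the only local minimizer of $\psi\circ f$.

**Remark.** If all local minimizers are counted, including those that do not come from small traps, Theorem 3.3 and Example 1 place the least number of functions needed for density between $2$ and $l$. It is therefore $2$ for bi-objective problems. We do not determine it for this weaker notion when $l\ge3$.

**Example 2.** Irregular evaluation functions are unavoidable, even for linear problems. Consider finitely many evaluation functions, each continuously differentiable on a dense open set. This includes all semialgebraic evaluation functions. By strict monotonicity, no gradient vanishes on a nonempty open set. Hence there is a point $z$ near which all the functions are continuously differentiable with nonzero gradients.

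Choose a vector $d$ that has entries of both signs and is orthogonal to none of the gradients at $z$. Let $f(x)=z+xd$ on $[-\eta,\eta]$. Every $x$ is a Pareto solution. For small $\eta$, however, all the scalarized objectives are strictly monotone, so only the endpoints can be local minimizers.

**Example 3.** The closure in Corollary 3.5(i) cannot be omitted. By Rademacher's theorem, the functions $\psi_1,\dots,\psi_l$ of Theorem 3.3 have a common point of differentiability $z$, and their gradients there are nonzero by (2). Choose $d$ and $f$ as in Example 2. Then $x=0$ is a strict Pareto solution that locally minimizes none of the functions $\psi_i\circ f$. Nevertheless, the local minimizers of each of these functions are dense in $[-\eta,\eta]$, by the semialgebraic case of Corollary 3.5.
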